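\documentclass[a4paper,10pt]{article}
\usepackage{a4wide,amssymb,amsmath,amsthm,mathrsfs}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{hypothesis}{Hypothesis}

\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\pen}{pen}
\newcommand{\EE}{\mathbb E}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\RR}{\mathbb R}
\newcommand{\T}{\top}
\newcommand{\cA}{\mathcal A}
\newcommand{\cF}{\mathcal F}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cT}{\mathcal T}
\newcommand{\cV}{\mathcal V}
\newcommand{\mG}{\mathscr G}
\newcommand{\sP}{\mathsf P}
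\newcommand{\sE}{\mathsf E}
\newcommand{\sJ}{\mathsf J}
\newcommand{\bd}{\boldsymbol d_1}
\newcommand{\bR}{\boldsymbol R}
\newcommand{\bF}{\boldsymbol F}
\newcommand{\rn}{|\!|\!|}
\newcommand{\toP}{\xrightarrow[n\to\infty]{\mathcal P}}

\begin{document}

\title{A Parisi formula for sparse matrices and arbitrary bounded spins,\\
with application to the equilibria of strongly interacting\\
Lotka-Volterra systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We first compute the free energy, at every temperature, of the spin glass whose
couplings form a symmetric random matrix with independent entries and a
variance profile. The profile is only required to have bounded row sums and
uniformly vanishing entries. It can be sparse, indefinite, and without block
structure. Each spin has its own arbitrary distribution on a fixed bounded
interval. The proof rests on a general Gaussian inequality: when the averaged
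Gibbs measure is prescribed, the free energy is a concave function of the
covariance of the Hamiltonian. \\
We then consider Lotka-Volterra systems with such a symmetric interaction
matrix, a general self-regulation, and a ceiling on the abundances. With no
smallness condition on the interactions, we determine the maximum of the
Lyapounov function, and we show that the abundance distribution at each
equilibrium that attains it is close to the set of near-optimizers of a
deterministic variational problem.
\end{abstract}

\section{Introduction}

Consider $n$ species whose abundances $u(t)\in\RR_+^n$ obey the Lotka-Volterra
(LV) equation
\[
\dot u = u\odot\bigl(r+(\Sigma-I_n)u\bigr),
\]
where $\odot$ is the entrywise product. When the interaction matrix $\Sigma$ is
symmetric, the potential $r^\T u+u^\T(\Sigma-I_n)u/2$ increases along the
trajectories, and its maximizers are equilibria. A basic problem of theoretical
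ecology is to describe these equilibria when $\Sigma$ is a large random matrix.

Hachem \cite{Hac24} solved this problem for weak interactions on an essentially
arbitrary network. In his model, the entries of $\Sigma$ are independent up to
symmetry, and their variances form a sparse matrix with no structure. When
$\|\Sigma\|<1$ and the row sums of the variances are below $1/4$, he shows by
Approximate Message Passing that the abundances follow a mixture of truncated
Gaussians. The condition $\|\Sigma\|<1$ makes the potential concave. For
stronger interactions, or for a nonlinear self-regulation, physicists predict a
phase with many equilibria, organized like the states of a spin glass
\cite{Bun17,BBC18,ARCB21}. The corresponding free energy has been obtained
rigorously for a deformed Gaussian Orthogonal Ensemble \cite{GH25}.

To reach this regime in the model of \cite{Hac24}, one has to solve a spin
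glass with three features at once: the spins are not Ising spins, the variance
profile is not positive semidefinite, and it is not made of finitely many
blocks. We do so for bounded spins. Theorem~\ref{th-main} gives a deterministic
equivalent of the free energy at every temperature. Theorem~\ref{th-lv} applies
it to the global maximizers of the potential of a LV system whose abundances
have a ceiling.

Let us situate these results in the spin glass literature. The Parisi formula
for the Sherrington-Kirkpatrick (SK) model was proven in \cite{Gue03,Tal06}. It
was extended to general bounded spins in \cite{Pan05}, and to positive
semidefinite block profiles in \cite{BCMT15,Pan15}. For indefinite block
profiles such as the bipartite one, one-sided bounds were found in
\cite{Mou21,BS25}. The limit was then identified for centered Ising spins by
Chen, Issa and Mourrat \cite{CIM26}, for spherical spins by Chen and Mourrat
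\cite{CM26}, and for Ising spins in external fields by Boursier and Mourrat
\cite{BM26}. Much of this literature allows interactions of higher order, which
we do not consider. Beyond block profiles, the results we know of concern Ising
spins. They cover Kac models \cite{FT04}, general profiles at high temperature
\cite{Hac26}, and the Edwards-Anderson model in large dimension together with
related profiles for which the limit is that of the SK model
\cite{EA26a,EA26b}. To our knowledge, Theorem~\ref{th-main} is the first result
for general spins and general profiles.

The formula of \cite{CIM26} comes from a concavity property of the one-spin
functional, which is known to fail for biased spins \cite[Sec.~6]{Mou21}. Our
starting point is that concavity always holds once the distribution of the
configuration is prescribed. This is true for every Gaussian process on a
finite set, with no symmetry assumption (Theorem~\ref{th-conc}). A tangent
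inequality then replaces the cavity method, which is awkward on a network whose
sites are all different. Two further ingredients are a concentration estimate
for the overlap around each site, which does not use ultrametricity, and a
decomposition of the configuration space into $e^{o(n)}$ cells, each governed
by a product measure.

Several ideas are borrowed. The $\inf\sup$ form of our functional is the Hopf
formula of \cite{CIM26}. Obtaining concentration from the second order
condition at a maximum is due to Mourrat \cite{Mou21}. Covariance estimates
under hierarchically tilted measures appear for the SK model in \cite{AL26}.
Lemma~\ref{lm-BL} is a Brascamp-Lieb inequality for a matrix-valued weight, in
the sense of \cite{Rau13,Cor19}. The cells come from the weak regularity
argument of Frieze and Kannan \cite{FK99}. Replacing each species with many
copies is a device taken from \cite[Sec.~5.4]{Hac24}.

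The general results are stated in Section~\ref{sec-res}, and the ecological
application in Section~\ref{sec-lv}. They are proven in Sections~\ref{sec-prf}
and~\ref{sec-prflv}.

\section{The free energy with a variance profile: problem statement and results}
\label{sec-res}

A constant $C_0\geq1$ is fixed throughout. All the other objects may depend on
$n$, and this dependence is not displayed. We write $\rn\cdot\rn$ for the
maximum absolute row sum, and products of vectors such as $\sigma\sigma'$ or
$\sigma^2$ are entrywise. The set $\cP(I)$ of probability measures on
$I\subset\RR$ carries the Wasserstein distance $\bd$. The empirical measure of
a vector $\sigma$ is $\mu^\sigma=n^{-1}\sum_i\delta_{\sigma_i}$. Relative
entropy and Shannon entropy are denoted by $\KL$ and $\Ent$.

\begin{assumption}\label{ass-X}
$X$ is a symmetric $n\times n$ matrix whose entries $(X_{ij})_{i<j}$ are
independent, with $\EE X_{ij}=0$, $\EE X_{ij}^2=1$ and
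$\EE|X_{ij}|^3\leq C_0$.
\end{assumption}

\begin{assumption}\label{ass-S}
$S=[s_{ij}]$ and $A=[a_{ij}]$ are deterministic symmetric matrices with zero
diagonals, and $s_{ij}\geq0$. For some numbers $1\leq K_n\to\infty$,
\[
\rn S\rn\vee\rn A\rn\leq C_0,\qquad
\max_{i,j}\ s_{ij}\vee|a_{ij}|\leq C_0/K_n .
\]
\end{assumption}

\begin{assumption}\label{ass-pi}
$\pi_1,\ldots,\pi_n$ are arbitrary elements of $\cP([-1,1])$, and
$\Theta:\cP([-1,1])\to\RR$ is $C_0$--Lipschitz.
\end{assumption}

Put $W=[\sqrt{s_{ij}}X_{ij}]$. The matrices of \cite{Hac24} are of this type.
Here $K_n$ may grow arbitrarily slowly, and $\|W\|$ need not be bounded. Our
object of study is
\[
F_n=\frac1n\log\int\exp\Bigl(\frac12\sigma^\T(A+W)\sigma
+n\Theta(\mu^\sigma)\Bigr)\prod_{i=1}^n\pi_i(d\sigma_i).
\]
The inverse temperature and the size of the spins are absorbed in $S$, $A$ and
$\Theta$.

We begin with a one-spin functional. A \emph{path} is a bounded non-decreasing
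function $q:[0,1)\to\RR_+$. It is a \emph{$k$--step path} if it equals a
constant $q_l$ on each interval $[l/k,(l+1)/k)$, with $q_0=0$. Given such a
path, a finitely supported $\nu\in\cP([-1,1])$, a function $f$, and independent
standard Gaussian variables $\xi_l$, set
\[
Y_{k-1}=\log\int\exp\Bigl(f(\sigma)+\sigma\sum_{l=1}^{k-1}
\sqrt{q_l-q_{l-1}}\,\xi_l-\frac{q_{k-1}}2\sigma^2\Bigr)\nu(d\sigma),
\qquad Y_{l-1}=\frac kl\log\EE_{\xi_l}e^{lY_l/k},
\]
for $l=k-1,\ldots,1$. This is Parisi's recursion. We define
\[
\psi(\nu,q)=\inf_f\Bigl\{Y_0-\int f\,d\nu\Bigr\},
\]
so that $f$ is a Lagrange multiplier forcing the spin to have the law $\nu$.
This number is unchanged when $k$ is replaced with a multiple of $k$. We shall
see that
\begin{equation}\label{psi-lip}
|\psi(\nu,q)-\psi(\nu',q')|\leq\|q\|_\infty\,\bd(\nu,\nu')
+\tfrac12\|q-q'\|_{L^1}.
\end{equation}
Thus, $\psi$ extends by continuity to all measures and all paths.

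Let $\cQ$ be the set of paths bounded by $1$. For
$\nu=(\nu_i)\in\cP([-1,1])^n$, let $m$ and $D$ be the vectors of the first and
second moments of the $\nu_i$, and write $\bar\nu=n^{-1}\sum_i\nu_i$ and
$\nu^\otimes=\bigotimes_i\nu_i$. Define
\begin{equation}\label{def-P}
\sP(S,\nu)=\inf_{p\in\cQ^n}\ \sup_{x\in\cQ^n}\ \frac1n\Bigl\{
\sum_{i=1}^n\psi\bigl(\nu_i,(Sx)_i\bigr)
+\frac14\int_0^1\bigl(D^\T SD+2p^\T Sx-p^\T Sp\bigr)\Bigr\}.
\end{equation}
By~\eqref{psi-lip},
\begin{equation}\label{P-lip}
|\sP(S,\nu)-\sP(S,\nu')|\leq\frac{2\rn S\rn}{n}\sum_i\bd(\nu_i,\nu'_i).
\end{equation}

\begin{theorem}\label{th-main}
Under Assumptions~\ref{ass-X}--\ref{ass-pi}, $F_n-\bF_n\to0$ in $L^2$, where
\[
\bF_n=\sup_{\nu\in\cP([-1,1])^n}\Bigl\{\sP(S,\nu)+\frac{m^\T Am}{2n}
+\Theta(\bar\nu)-\frac1n\sum_{i=1}^n\KL(\nu_i|\pi_i)\Bigr\}.
\]
\end{theorem}

Since no convergence is assumed of the data, $\bF_n$ has no limit in general.
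It has one for block profiles, whatever their signature.

\begin{corollary}\label{cor-block}
Let Assumption~\ref{ass-X} hold, with $A=0$ and $\Theta=0$. Split $[n]$ into a
fixed number of groups, whose proportions converge to numbers $\lambda_a>0$.
For $i\neq j$ in the groups $a$ and $b$, assume that $s_{ij}=\Delta_{ab}/n$ and
$\pi_i=\pi_a\in\cP([-1,1])$, where $\Delta$ and the $\pi_a$ are fixed. Then
$F_n$ converges in $L^2$ to
\[
\sup_{(\nu_a)}\inf_{(p_a)}\sup_{(x_a)}\Bigl\{\sum_a\lambda_a\Bigl[
\psi\Bigl(\nu_a,\sum_b\Delta_{ab}\lambda_bx_b\Bigr)-\KL(\nu_a|\pi_a)\Bigr]
+\sum_{a,b}\frac{\lambda_a\lambda_b\Delta_{ab}}4
\int_0^1(D_aD_b+2p_ax_b-p_ap_b)\Bigr\},
\]
where $\nu_a\in\cP([-1,1])$ and $p_a,x_a\in\cQ$.
\end{corollary}

We now state the inequality behind these results. Let $\nu$ be a probability
measure on a finite set $\Omega$. For $G\sim\mathcal N(0,R)$ in $\RR^\Omega$
and an independent random vector $\Lambda\in\RR^\Omega$, put
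\[
\cF_\Lambda(R,\nu)=\inf_{f\in\RR^\Omega}\Bigl\{
\EE\log\int e^{G+\Lambda+f}d\nu-\int f\,d\nu\Bigr\}.
\]
At the optimal $f$, the expectation of the Gibbs measure is $\nu$. For
$\Lambda=0$, this is a positive temperature version of a functional of Fernique
\cite{Fer76}.

\begin{theorem}\label{th-conc}
If $\Lambda$ has a log-concave law, possibly degenerate, then
$R\mapsto\cF_\Lambda(R,\nu)$ is concave on the cone of positive semidefinite
matrices.
\end{theorem}

Write $H(\sigma)=\sigma^\T W\sigma/2$. When $X$ is Gaussian and the $\nu_i$ are
finitely supported, we abbreviate $\cF_0(\cov H,\nu^\otimes)$ as $\cF(S,\nu)$.
The next theorem, which is not asymptotic, gives the meaning of $\sP$.

\begin{theorem}\label{th-micro}
Let $X$ be Gaussian, and let $S$ satisfy Assumption~\ref{ass-S}. There is
$C=C(C_0)$ such that, for each $n$ and all finitely supported
$\nu_1,\ldots,\nu_n\in\cP([-1,1])$,
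\[
0\leq\sP(S,\nu)-\frac1n\cF(S,\nu)\leq CK_n^{-1/20}.
\]
\end{theorem}

\section{Application to the equilibria of strongly interacting LV systems}
\label{sec-lv}

Strong interactions can make the solutions of the classical LV equation blow
up. We therefore give each abundance a ceiling, taken as the unit, and we
consider on $[0,1]^n$ the equation
\begin{equation}\label{lv}
\dot u_i=u_i(1-u_i)\bigl(\gamma_i(u_i)+(\Sigma u)_i\bigr),\qquad i\in[n].
\end{equation}

\begin{hypothesis}\label{hyp}
$\Sigma=A+W$, where Assumptions~\ref{ass-X} and~\ref{ass-S} hold. The functions
$\gamma_i$ are deterministic, continuously differentiable on $[0,1]$, and
bounded by $C_0$ in absolute value.
\end{hypothesis}

The matrix $A$ represents the average competition or mutualism. Affine
functions $\gamma_i$ give logistic growth, and non-monotone ones give Allee
effects. Since $C_0$ is arbitrary, so is the strength of the interactions. With
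$h_i(u)=\int_0^u\gamma_i$, the potential
\[
\cV(u)=\sum_ih_i(u_i)+\frac12u^\T\Sigma u
\]
satisfies $d\cV/dt=\sum_iu_i(1-u_i)(\partial_i\cV)^2\geq0$. Every maximizer
$u_\star$ of $\cV$ on $[0,1]^n$ is an equilibrium of~\eqref{lv} at which no
absent species has a positive growth rate. We call these maximizers the
\emph{dominant equilibria}. The equilibrium studied in \cite{Hac24} is likewise
the maximizer of its potential.

\begin{theorem}\label{th-lv}
Let Hypothesis~\ref{hyp} hold.
\begin{enumerate}
\item[i)] For each $\nu\in\cP([0,1])^n$, the limit
$\sE(S,\nu)=\lim_{\beta\to\infty}\beta^{-1}\sP(\beta^2S,\nu)$ exists. For
$\beta\geq2$,
\[
0\leq\sE(S,\nu)-\beta^{-1}\sP(\beta^2S,\nu)\leq C(C_0)\,\beta^{-1}\log\beta .
\]
\item[ii)] Put
$\sJ(\nu)=\sE(S,\nu)+m^\T Am/(2n)+n^{-1}\sum_i\int h_i\,d\nu_i$. For each
$\Theta$ as in Assumption~\ref{ass-pi}, and in particular for $\Theta=0$,
\[
\max_{u\in[0,1]^n}\Bigl\{\frac{\cV(u)}n+\Theta(\mu^u)\Bigr\}
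-\sup_{\nu\in\cP([0,1])^n}\bigl\{\sJ(\nu)+\Theta(\bar\nu)\bigr\}\toP0 .
\]
\item[iii)] For $\varepsilon>0$, let
$\mathcal M_\varepsilon=\{\bar\nu:\sJ(\nu)\geq\sup\sJ-\varepsilon\}$. Then
\[
\max_{u_\star\ \mathrm{dominant}}\bd(\mu^{u_\star},\mathcal M_\varepsilon)
\toP0 .
\]
\end{enumerate}
\end{theorem}

As in the weakly interacting case, the abundance distribution is thus close to
a mixture of $n$ laws, one per species.

\begin{remark}
Every deterministic $\bar\nu\in\mathcal M_\varepsilon$ is approximately
realized. Indeed, ii) with $\Theta=-\bd(\cdot,\bar\nu)$ and with $\Theta=0$
provides a vector $u$ such that
$\bd(\mu^u,\bar\nu)+(\max\cV-\cV(u))/n\leq\varepsilon+o_{\cP}(1)$.
\end{remark}

\begin{remark}
Add a number $\lambda$ to all the growth rates $\gamma_i$. Then $\max\cV/n$ and
$e_n(\lambda)=\sup\sJ$ are convex $1$--Lipschitz functions of $\lambda$, and
their difference vanishes. Hence the difference of their derivatives vanishes
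in $L^1_{\mathrm{loc}}(d\lambda)$, in probability. In this sense, the mean
abundance at a dominant equilibrium has the deterministic equivalent
$e_n'(\lambda)$.
\end{remark}

\begin{remark}
We do not claim that $\sJ$ has a unique maximizer, nor that a given trajectory
reaches a dominant equilibrium. The logistic model without a ceiling is not
covered.
\end{remark}

From now on, $C$ denotes a constant that depends on $C_0$ only and may vary
between occurrences.

\section{Proofs of Theorems~\ref{th-main}, \ref{th-conc} and~\ref{th-micro}}
\label{sec-prf}

\subsection{Proof of Theorem~\ref{th-conc}}

\begin{lemma}\label{lm-BL}
Let $z\in\RR^d$ have a density $e^{-V}$, where $V$ is smooth and
$\nabla^2V\succeq\diag(I_{d_0},0)$. Let $\rho$ be a measure with full support
on $\Omega$, and let $x_1,\ldots,x_d\in\RR^\Omega$. Denote by
$\langle\cdot\rangle$, $\var_z$ and $\cov_z$ the mean, variance and covariance
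under the probability measure proportional to $\exp(\sum_jz_jx_j)\rho$. Then,
for all $y_1,\ldots,y_{d_0}\in\RR^\Omega$,
\[
\min_{c\in\RR^\Omega}\EE\var_z\Bigl(\sum_{j\leq d_0}z_jy_j-c\Bigr)
\leq\sum_{j\leq d_0}\EE\var_z(y_j).
\]
\end{lemma}

\begin{proof}
We work in the Hilbert space of functions from $\RR^d$ to the quotient space
$\RR^\Omega/\RR1$, with the inner product $(u,v)=\EE\cov_z(u(z),v(z))$. Write
$\bar u=u-\langle u\rangle$. Since
\[
\partial_j\cov_z(u,v)=\cov_z(\partial_ju,v)+\cov_z(u,\partial_jv)
+\langle\bar x_j\bar u\bar v\rangle,
\]
the formal adjoint of $\partial_j$ is
$\partial_j^*u=-\partial_ju+(\partial_jV)u-\bar x_j\bar u$. Consequently,
\[
[\partial_l,\partial_j^*]u=(\partial_{jl}V)u+\cov_z(x_j,x_l)u
+\cov_z(u,x_l)x_j .
\]
Let $\mathcal L=\sum_j\partial_j^*\partial_j$. For $\phi$ smooth and compactly
supported, and $u_j=\partial_j\phi$, we obtain
\begin{align*}
\|\mathcal L\phi\|^2={}&\sum_{j,l}\|\partial_{jl}\phi\|^2
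+\EE\sum_{j,l}\partial_{jl}V\cov_z(u_j,u_l)\\
&+\EE\sum_{j,l}\bigl(\cov_z(x_j,x_l)\cov_z(u_j,u_l)
+\cov_z(u_j,x_l)\cov_z(x_j,u_l)\bigr).
\end{align*}
Let $\omega,\omega'$ be independent samples from $\langle\cdot\rangle$, and put
$a=\sum_j\bar x_j(\omega)\bar u_j(\omega')$ and
$b=\sum_j\bar x_j(\omega')\bar u_j(\omega)$. The last sum equals
$\langle a^2+ab\rangle=\langle(a+b)^2\rangle/2\geq0$. Therefore,
$\|\mathcal L\phi\|^2\geq\sum_{j\leq d_0}\|\partial_j\phi\|^2$. For
$T=\sum_{j\leq d_0}z_jy_j$, it follows that
\begin{equation}\label{dual}
(T,\mathcal L\phi)=\sum_{j\leq d_0}(y_j,\partial_j\phi)
\leq\Bigl(\sum_{j\leq d_0}\|y_j\|^2\Bigr)^{1/2}\|\mathcal L\phi\| .
\end{equation}

It remains to see that the functions $\mathcal L\phi$ are dense in the
orthogonal complement of the functions that do not depend on $z$. Let $u$ be
orthogonal to all the $\mathcal L\phi$. Then $\mathcal Lu=0$ weakly. As
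$\mathcal L$ is minus the Laplacian plus first order terms with smooth
coefficients, $u$ is smooth. For a scalar cutoff function $\theta$, the
identity $(\mathcal Lu,\theta^2u)=0$ and the Cauchy-Schwarz inequality give
$\sum_j\|\theta\partial_ju\|^2\leq4\|\nabla\theta\|_\infty^2\|u\|^2$. Letting
$\theta$ increase to $1$ with $\|\nabla\theta\|_\infty\to0$, we see that $u$
does not depend on $z$. The lemma now follows from~\eqref{dual}.
\end{proof}

We turn to the theorem. We can assume that $\nu$ has full support. Adding an
independent $\mathcal N(0,\varepsilon^2I)$ vector to $G$ or to $\Lambda$ changes
$\cF_\Lambda$ by $O(\varepsilon)$. We can thus assume that $R\succ0$ and that
$\Lambda$ has a smooth positive log-concave density. The function of $f$ to be
minimized is invariant under the addition of constants, and it is bounded below
by $\max f-\int f\,d\nu$ up to a constant. Hence it has a minimizer $f$.

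Given a symmetric matrix $R'$, put $B=R^{-1/2}R'R^{-1/2}$ and
$G_t=R^{1/2}(I+tB)^{1/2}g$, where $g\sim\mathcal N(0,I)$. For
$c\in\RR^\Omega$ and small $|t|$,
\[
\cF_\Lambda(R+tR',\nu)\leq\varphi(t):=\EE\log\int e^{G_t+\Lambda+f-tc}d\nu
-\int(f-tc)\,d\nu,
\]
with equality at $t=0$. We use Lemma~\ref{lm-BL} with $z=(g,\Lambda)$,
$d_0=|\Omega|$ and $\rho=e^f\nu$. For $j\leq d_0$, the $x_j$ are the columns of
$R^{1/2}$ and the $y_j$ are those of $R^{1/2}B/2$. The other $x_j$ form the
canonical basis. At $t=0$, we have $\dot G=\sum_jg_jy_j$ and
$\ddot G=-R^{1/2}B^2g/4$. Gaussian integration by parts gives
$\EE\langle\ddot G\rangle=-\sum_j\EE\var_z(y_j)$, so that
\[
\varphi''(0)=\EE\var_z\Bigl(\sum_jg_jy_j-c\Bigr)-\sum_j\EE\var_z(y_j)\leq0
\]
for a suitable $c$. Along any line, the continuous function
$\cF_\Lambda(\cdot,\nu)$ is thus touched from above at each point by a smooth
function whose second derivative at this point is non-positive. It is therefore
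concave.

\subsection{Hierarchical free energies}

Fix $k\geq2$ and a finite set $\Omega$. Let $G_1,\ldots,G_{k-1}$ be centered
Gaussian vectors of $\RR^\Omega$ with covariances $\bR=(R_1,\ldots,R_{k-1})$,
realized as linear images of independent standard Gaussian vectors. Write
$R_{\leq l}=R_1+\cdots+R_l$. Given a non-zero measure $\rho$ on $\Omega$, set
\[
Y_k=\sum_{l=1}^{k-1}G_l(\omega)-\frac12R_{\leq k-1}(\omega,\omega),\qquad
Y_{k-1}=\log\int e^{Y_k}d\rho,\qquad Y_{l-1}=\frac kl\log\EE_le^{lY_l/k},
\]
where $\EE_l$ integrates the Gaussian variables of level $l$. Define
\[
\Phi(\bR;\rho)=Y_0,\qquad
\Psi(\bR;\nu)=\inf_f\Bigl\{\Phi(\bR;e^f\nu)-\int f\,d\nu\Bigr\}.
\]
The function $\psi(\nu,q)$ corresponds to
$R_{\leq l}(\sigma,\sigma')=q_l\sigma\sigma'$.

Let $\QQ$ be the probability measure with density
\begin{equation}\label{dens}
\prod_{l=1}^ke^{l(Y_l-Y_{l-1})/k}=\exp\Bigl(Y_k-\frac1k\sum_{l=0}^{k-1}Y_l\Bigr)
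\end{equation}
with respect to the product of the Gaussian laws and of $\rho$. We use the same
symbol for its expectation. For $l<k$, let $\mG_l$ be generated by the Gaussian
variables of levels at most $l$, and let $\mG_k$ contain $\omega$ as well.
Under $\QQ_l$, the pair $(\omega,\omega')$ consists of two copies of $\omega$
that are conditionally independent given $\mG_l$. If $Y_k$ depends on a
parameter, differentiating the recursion gives
\begin{equation}\label{rules}
\dot Y_l=\QQ[\dot Y_k|\mG_l],\qquad
\ddot Y_l=\QQ\Bigl[\ddot Y_k+\sum_{r>l}\frac rk(\dot Y_r-\dot Y_{r-1})^2
\Bigm|\mG_l\Bigr].
\end{equation}
In particular,
\begin{equation}\label{second}
\ddot Y_0\geq\QQ\ddot Y_k+k^{-1}\var_\QQ(\dot Y_k).
\end{equation}

\begin{lemma}\label{lm-basic}
\begin{enumerate}
\item[i)] When $\bR$ moves along a segment, $\Phi$ is continuously
differentiable, and
\begin{equation}\label{deriv}
\dot\Phi=-\frac1{2k}\sum_{l=1}^{k-1}\QQ_l\bigl[\dot R_{\leq l}(\omega,\omega')\bigr].
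\end{equation}
\item[ii)] The infimum defining $\Psi$ is attained. The minimizers are the
functions $f$ for which $\omega$ has the law $\nu$ under $\QQ$, and
\eqref{deriv} holds for $\Psi$ with this $\QQ$.
\item[iii)] Let $(\bR,\nu)$ and $(\tilde\bR,\tilde\nu)$ be systems on $\Omega$
and $\tilde\Omega$. Assume that, for all $l$ and all points,
\[
|R_{\leq l}(\omega,\omega')-\tilde R_{\leq l}(\tilde\omega,\tilde\omega')|
\leq e(\omega,\tilde\omega)+e(\omega',\tilde\omega').
\]
Then $|\Psi(\bR;\nu)-\Psi(\tilde\bR;\tilde\nu)|\leq\EE e(\omega,\tilde\omega)$
for each coupling of $\nu$ and $\tilde\nu$.
\item[iv)] $\Phi$ is non-decreasing in $\rho$, and
$\Phi(\bR;\sum_{j\leq J}\rho_j)\leq\max_j\Phi(\bR;\rho_j)+k\log J$.
\item[v)] $\Phi$, $\Psi$ and $\cF_0$ are additive over products of independent
systems.
\end{enumerate}
\end{lemma}

\begin{proof}
i) This is Guerra's computation \cite{Gue03}. Let $P_l\in\RR^\Omega$ be the
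conditional law of $\omega$ given $\mG_l$. By the heat equation, varying the
law of $G_r$ contributes
$\frac12\operatorname{tr}\bigl(\dot R_r\,\QQ[\nabla^2Y_r+\frac rk\nabla Y_r\nabla Y_r^\T]\bigr)$,
where $\nabla$ acts on $G_r$. By~\eqref{rules} and a summation by parts, the
expectation is $\QQ[P_kP_k^\T-k^{-1}\sum_{l=r}^{k-1}P_lP_l^\T]$. The term
$P_kP_k^\T$ cancels with the derivative of the diagonal correction in $Y_k$.

ii) Restrict to the support of $\nu$. Modulo constants, the function to be
minimized is coercive as before, and it is strictly convex by~\eqref{second}.
Its gradient is the law of $\omega$ minus $\nu$. The last claim is the envelope
theorem.

iii) Regard both systems as defined on $\Omega\times\tilde\Omega$, equipped
with the coupling. This does not change the values of $\Psi$, because by
Jensen's inequality, $f$ can be replaced with its conditional expectation given
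the relevant coordinate. Now interpolate the covariances linearly and use ii).
Each of the two copies is distributed according to the coupling.

iv) By backward induction on $l$, $e^{(l+1)Y_l/k}$ is non-decreasing and
subadditive in $\rho$.

v) This is clear for $\Phi$. For $\Psi$ and $\cF_0$, the sum of the minimizers
of the factors is a critical point of the convex function to be minimized.
\end{proof}

Inequality~\eqref{psi-lip} follows from ii) and iii).

\begin{proposition}\label{pr-conc}
The function $\bR\mapsto\Psi(\bR;\nu)$ is concave.
\end{proposition}

\begin{proof}
We use Ruelle's cascades. Attach to each internal vertex of depth $l-1$ of the
tree with leaves $\mathbb N^{k-1}$ an independent unit rate Poisson process
$\Gamma_1<\Gamma_2<\cdots$. Give the edge to its $j$th child the weight
$\Gamma_j^{-k/l}$ and an independent copy of $G_l$. For a leaf $\alpha$, let
$w_\alpha$ be the product of the weights along its branch, and let
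$Y_{k-1}^\alpha$ be $Y_{k-1}$ evaluated on the Gaussian vectors of this branch.
By \cite[Sec.~2.3, Th.~2.9]{Pan13}, $\sum_\alpha w_\alpha<\infty$ almost surely
and
\[
\Phi=\EE\log\frac{\sum_\alpha w_\alpha\exp Y^\alpha_{k-1}}{\sum_\alpha w_\alpha}.
\]
Let $\Phi_L$ be the same expression with both sums restricted to
$\alpha\in[L]^{k-1}$. By convexity, the ratio and its inverse have expectations
bounded uniformly in $L$. Hence $\Phi_L\to\Phi$. The functions
$f\mapsto\Phi_L(\bR;e^f\nu)$ are $1$--Lipschitz for the max norm, and they are
bounded below by $\max f$ up to a constant independent of $L$. Therefore,
\[
\Psi_L:=\inf_f\Bigl\{\Phi_L(\bR;e^f\nu)-\int f\,d\nu\Bigr\}\longrightarrow\Psi .
\]

In the truncated tree, permute the $L$ children of each vertex uniformly at
random. The permuted vector $(\log\Gamma_j)_{j\leq L}$ has the density
$\exp(\sum_js_j-e^{\max_js_j})/L!$, which is symmetric and log-concave. Thus,
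$\Lambda(\omega,\alpha)=\log w_\alpha$ has a log-concave law, invariant under
the automorphisms of the tree. Consider $\cF_\Lambda$ on
$\Omega\times[L]^{k-1}$, for the product of $\nu$ and the uniform measure, and
for the Gaussian process obtained by summing the $G_l$ along the branches. Its
covariance is linear in $\bR$. By convexity and invariance, the infimum can be
restricted to functions of $\omega$ alone. The diagonal correction can be
absorbed in $f$. So $\Psi_L$ differs from $\cF_\Lambda$ by an affine function
of $\bR$, and it is concave by Theorem~\ref{th-conc}.
\end{proof}

\subsection{Concentration of the local overlaps}

Until further notice, $X$ is Gaussian, $\Omega\subset[-1,1]^n$ is finite, and
$K_n\geq k^5$. Writing $\tau=\sigma\sigma'$, we have
$\EE H(\sigma)H(\sigma')=\tau^\T S\tau/2$. Given $t\in[0,1]$, a family
$q=(q_i)$ of $k$--step paths, and $\eta\in\RR_+^{n\times(k-1)}$, we take
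\[
G_l(\sigma)=\boldsymbol 1_{l=1}\sqrt t\,H(\sigma)
+\sum_i\bigl(\sqrt{q_{i,l}-q_{i,l-1}}\,\xi_{il}+\eta_{il}g_{il}\bigr)\sigma_i,
\]
where the $\xi_{il}$ and $g_{il}$ are independent standard Gaussian variables.
The corresponding functionals are written $\Phi(t,q,\eta;\rho)$ and
$\Psi(t,q,\eta;\nu)$. The parameter $\eta$ is a small perturbation. It will
range over the box $I_k=[1/k,3/k]^{n\times(k-1)}$, on which
\[
\pen(\eta):=\sum_{i,l}(\eta_{il}-2/k)^2\leq n/k .
\]

Let $\cQ_k$ be the set of $k$--step paths in $\cQ$. Each element of $\cQ$ is
within $L^1$ distance $1/k$ of $\cQ_k$. The martingale
$M_l=\QQ[\sigma|\mG_l]$ defines an element $\bar p$ of $\cQ_k^n$ through
$\bar p_{i,l}=\QQ M_{i,l}^2=\QQ_l\tau_i$ for $1\leq l<k$. By~\eqref{deriv},
\begin{equation}\label{partials}
\partial_t\Phi=-\frac1{4k}\sum_{l=1}^{k-1}\QQ_l[\tau^\T S\tau],\qquad
\partial_q\Phi\cdot\dot q=-\frac12\int_0^1\bar p^\T\dot q,\qquad
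-\eta_{il}\leq\partial_{\eta_{il}}\Phi\leq0 .
\end{equation}
In particular, replacing $\eta\in I_k$ with $0$ changes $\Phi$ and $\Psi$ by at
most $5n/k$. Moreover, $\Phi(1,0,0;\rho)$ has the form $k\log\EE Z^{1/k}$, and
the variance of $H(\sigma)$ is at most $C_0n/2$. By Jensen's inequality and
Gaussian concentration,
\begin{equation}\label{plain}
0\leq\Phi(1,0,0;\rho)-\EE\log\int
\exp\Bigl(H(\sigma)-\frac14(\sigma^2)^\T S\sigma^2\Bigr)\rho(d\sigma)
\leq\frac{Cn}k .
\end{equation}
Since $S$ has a zero diagonal, it follows that
\begin{equation}\label{plain2}
\bigl|\cF(S,\nu)-\Psi(1,0,0;\nu^\otimes)-D^\T SD/4\bigr|\leq Cn/k .
\end{equation}

Let $v$ be a row of $S$, let $1\leq l<k$, and let $\eta\in I_k$. Move
$(\eta_{il})_i$ along the straight line with direction $w=(v_i/\eta_{il})_i$,
whose norm is at most $k\|v\|$. Then
\begin{equation}\label{def-T}
\dot Y_k=T_l:=\sum_iv_i\bigl(g_{il}\sigma_i/\eta_{il}-\sigma_i^2\bigr),
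\qquad\ddot Y_k\geq-\|w\|^2 .
\end{equation}

\begin{lemma}\label{lm-overlap}
Let $\eta\in I_k$. Assume that $\var_\QQ T_l\leq6k^3\|v\|^2$ for all rows $v$
and all $l$. Then
\[
\Bigl|\partial_t\Phi+\frac14\int_0^1\bar p^\T S\bar p\Bigr|\leq Cnk^{-1/4}.
\]
\end{lemma}

\begin{proof}
Fix a row $v$. We have $\|v\|_1\leq C$ and $\|v\|^2\leq Ck^{-5}$. It is enough
to show that
\begin{equation}\label{local}
\frac1k\sum_{l=1}^{k-1}\QQ_l\bigl|v^\T\tau-v^\T\bar p_l\bigr|\leq Ck^{-1/4},
\end{equation}
because $\QQ_l[\tau^\T S\tau]-\bar p_l^\T S\bar p_l
=\sum_i\QQ_l[\tau_i(S\tau-S\bar p_l)_i]$. We use twice the identity
$\EE\nabla J\nabla J^\T=\EE\nabla^2J$, valid under a density $e^{-J}$ with
Gaussian tails such as those below.

\emph{Conditional covariances.} Let $\Gamma_r=\cov_\QQ(M_r|\mG_{r-1})$, so that
$\cov_\QQ(\sigma|\mG_r)=\sum_{j>r}\QQ[\Gamma_j|\mG_r]$. If a term $h^\T\sigma$
is added to $Y_k$, then by~\eqref{rules}, the gradient of $Y_r$ at $h=0$ is
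$M_r$, and its Hessian is
\[
\mathsf H_r=\sum_{j>r}\frac jk\QQ[\Gamma_j|\mG_r]\preceq\cov_\QQ(\sigma|\mG_r).
\]
For $r\leq k-2$, the variables of level $r+1$ have, given $\mG_r$, a density
$e^{-J}$ whose Hessian with respect to $(g_{i,r+1})_i$ satisfies
\[
\nabla^2J=I-\frac{r+1}k\diag(\eta_{\cdot,r+1})\,\mathsf H_{r+1}
\diag(\eta_{\cdot,r+1}).
\]
The conditional mean of this matrix is positive semidefinite. Therefore,
$\QQ[\mathsf H_{r+1}|\mG_r]\preceq k^3I$, and then
$\cov_\QQ(\sigma|\mG_r)\preceq\Gamma_{r+1}+k^4I$. The last inequality is trivial
for $r=k-1$. By Cauchy-Schwarz, each $y\in[-1,1]^n$ thus satisfies
\begin{equation}\label{zeta}
(vy)^\T\cov_\QQ(\sigma|\mG_r)(vy)\leq
\zeta_r:=\|v\|_1\sum_iv_i(\Gamma_{r+1})_{ii}+k^4\|v\|^2 .
\end{equation}
Since $\sum_r\QQ(\Gamma_r)_{ii}\leq1$, we have
$k^{-1}\sum_{r<k}\QQ\zeta_r\leq C/k$. Put $N_l=v^\T M_l^2$. The decomposition
$v^\T\tau-N_l=(v\sigma')^\T(\sigma-M_l)+(vM_l)^\T(\sigma'-M_l)$ now yields
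\begin{equation}\label{thermal}
\frac1k\sum_{l=1}^{k-1}\QQ_l|v^\T\tau-N_l|\leq Ck^{-1/2}.
\end{equation}

\emph{Sums over the levels.} Let
$U_l=k^{-1}\sum_{r=l}^{k-1}(v\sigma)^\T M_r$, with $U_k=0$. Let $e^{-J}$ be the
joint density of $\sigma$ and all the Gaussian variables under $\QQ$. At fixed
$\sigma$, differentiate $J$ with respect to $(g_{il})_i$ in the direction
$w\sigma$. By~\eqref{dens}, the first derivative is $T_l+U_l$, and the second
is $\|w\sigma\|^2+k^{-1}\sum_{r=l}^{k-1}(v\sigma)^\T\mathsf H_r(v\sigma)$. Thus,
$\QQ(T_l+U_l)^2\leq C/k$ by~\eqref{zeta}. With the assumption on $T_l$, we
obtain $\var_\QQ U_l\leq C/k$.

\emph{Single levels.} The sequence $(N_l)_{l\leq k}$ is a submartingale with
values in $[0,C_0]$. For $j=\lceil k^{3/4}\rceil$ and $1\leq l\leq k-j$, put
\[
B_l=\frac kj\QQ[U_l-U_{l+j}|\mG_l]=\frac1j\sum_{r=l}^{l+j-1}\QQ[N_r|\mG_l]
\geq N_l .
\]
Then
\[
\QQ|N_l-\QQ N_l|\leq\QQ|B_l-\QQ B_l|+2\QQ(B_l-N_l)
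\leq C\sqrt k/j+2(\QQ N_{l+j}-\QQ N_l).
\]
Summing over $l$, and bounding the remaining levels by $C_0$, we get
$k^{-1}\sum_l\QQ|N_l-\QQ N_l|\leq Ck^{-1/4}$. Since $\QQ N_l=v^\T\bar p_l$,
this and~\eqref{thermal} prove~\eqref{local}.
\end{proof}

\subsection{The lower bound}

\begin{proposition}\label{pr-lower}
For finitely supported $\nu_i$, it holds that
$\cF(S,\nu)\geq n\sP(S,\nu)-Cnk^{-1/4}$.
\end{proposition}

\begin{proof}
Let $\Omega$ be the support of $\nu^\otimes$. We first relax the constraint on
the law of $\sigma$ by setting
\[
\lambda(\eta)=\min_f\Bigl\{\Phi(1,0,\eta;e^f\nu^\otimes)
+k\log\int e^{-f/k}d\nu^\otimes\Bigr\}\geq\Psi(1,0,\eta;\nu^\otimes).
\]
Modulo constants, the function between braces is coercive in $f$ and has a
positive definite Hessian. So the minimizer $f$ is a smooth function of $\eta$.
It is characterized by the fact that the law of $\sigma$ under $\QQ$ is the
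probability measure $\tilde\nu\propto e^{-f/k}\nu^\otimes$.

Let $\eta$ maximize $\lambda-\pen$ on $I_k$. We have
$-\eta_{il}\leq\partial_{\eta_{il}}\lambda\leq0$ by~\eqref{partials}. Hence
$\eta$ is an interior point, and $\nabla^2\lambda(\eta)\preceq2I$. Let $\dot f$
be the derivative of the minimizer in the direction $w$ of~\eqref{def-T}.
By~\eqref{second},
\[
2\|w\|^2\geq\partial_w^2\lambda\geq-\|w\|^2+\frac1k\var_\QQ(T_l+\dot f)
+\frac1k\var_{\tilde\nu}\dot f\geq-\|w\|^2+\frac1{2k}\var_\QQ T_l .
\]
Thus, Lemma~\ref{lm-overlap} applies to $\rho=e^f\nu^\otimes$.

Since $\sigma$ has the law $\tilde\nu$, Lemma~\ref{lm-basic}-ii) shows that the
same $\QQ$ is associated with $\Psi(1,0,\eta;\tilde\nu)$. Writing
$e^f\nu^\otimes$ as a multiple of $\tilde\nu$, we find
\[
\lambda(\eta)=\Psi(1,0,\eta;\tilde\nu)-(k+1)\KL(\tilde\nu|\nu^\otimes).
\]
By~\eqref{deriv}, $|\Psi(1,0,\eta;\cdot)|\leq Cn$, whence
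$\KL(\tilde\nu|\nu^\otimes)\leq Cn/k$. Marton's inequality \cite{Mar86} provides
a coupling of $\nu^\otimes$ and $\tilde\nu$ under which the mean number of
differing coordinates is at most $(n\KL(\tilde\nu|\nu^\otimes)/2)^{1/2}$. Let
$q=Sx$ with $x\in\cQ_k^n$, so that the $q_i$ are bounded by $C_0$. By
Lemma~\ref{lm-basic}-iii), replacing $\tilde\nu$ with $\nu^\otimes$ changes
$\Psi(1,0,\eta;\cdot)$ and $\Psi(0,q,\eta;\cdot)$ by at most $Cnk^{-1/2}$.

By Proposition~\ref{pr-conc}, $\Psi(\cdot,\cdot,\eta;\tilde\nu)$ lies below its
tangent at $(t,q)=(1,0)$. With~\eqref{partials} and Lemma~\ref{lm-overlap},
this reads
\[
\Psi(0,q,\eta;\tilde\nu)\leq\Psi(1,0,\eta;\tilde\nu)
+\frac14\int_0^1\bar p^\T S\bar p-\frac12\int_0^1\bar p^\T q+Cnk^{-1/4}.
\]
We now replace $\tilde\nu$ with $\nu^\otimes$ and $\eta$ with $0$. As
$\Psi(0,q,0;\nu^\otimes)=\sum_i\psi(\nu_i,q_i)$, we obtain from~\eqref{plain2}
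that
\[
\cF(S,\nu)\geq\sum_i\psi(\nu_i,(Sx)_i)
+\frac14\int_0^1\bigl(D^\T SD+2\bar p^\T Sx-\bar p^\T S\bar p\bigr)-Cnk^{-1/4}.
\]
The family $\bar p$ does not depend on $x$, and the inequality extends to
$x\in\cQ^n$ at a cost $Cn/k$.
\end{proof}

\subsection{The upper bound on a cell}

In this subsection, a finite alphabet $\cA\subset[-1,1]$, the integer $k$, and
a small $\varepsilon>0$ are fixed, and $n\to\infty$. We denote by
$\kappa(\varepsilon)$ any quantity that depends only on
$(C_0,\cA,\varepsilon)$ and vanishes as $\varepsilon\to0$. Given a partition
$\Pi$ of $[n]$ and a family $y=(y_i)$, let $y^\Pi$ be obtained by averaging $y$
over each class. The common refinement of two partitions is $\Pi\vee\Pi'$.

\begin{lemma}\label{lm-net}
There is $L=L(C_0,k,\varepsilon)$ and, for large $n$, a family $\cT$ of
$e^{o(n)}$ partitions with at most $L$ classes each, with the following
property. For any $k$ vectors $y_1,\ldots,y_k$ in
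$\mathcal Y=S[-1,1]^n\cup A[-1,1]^n$, some $\Pi'\in\cT$ satisfies
$\|y_l-y_l^{\Pi'}\|_1\leq\varepsilon n$ for all $l$.
\end{lemma}

\begin{proof}
We use Maurey's sampling argument. Let $\theta=K_n^{-1/2}$ and $x\in[-1,1]^n$.
Independently over $j$, let $\hat x_j=\operatorname{sign}(x_j)/\theta$ with
probability $\theta|x_j|$, and $\hat x_j=0$ otherwise. Each $(S\hat x)_i$ has
the mean $(Sx)_i$ and a variance at most $C/(\theta K_n)$. So some realization
has at most $3\theta n$ non-zero entries and satisfies
$\|S\hat x-Sx\|_1\leq CnK_n^{-1/4}$. The same holds for $A$. Thus, $\mathcal Y$
is within $\ell^1$ distance $o(n)$ of a set of cardinality $e^{o(n)}$. Round the
coordinates of the points of this set to $(\varepsilon/4)\mathbb Z\cap[-C_0,C_0]$,
and let $\cT$ consist of the partitions into joint level sets of $k$ rounded
points. We conclude by noting that $\|y-y^{\Pi'}\|_1\leq2\|y-\hat y\|_1$
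whenever $\hat y$ is constant on the classes of $\Pi'$.
\end{proof}

View $\cP(\cA)^n$ as a subset of $\RR^{n\times\cA}$, with the norm
$\|\nu\|_n^2=n^{-1}\sum_{i,a}\nu_i(a)^2$, and write
$\delta_\sigma=(\delta_{\sigma_i})_i$. Given $\Pi$ and $\nu\in\cP(\cA)^n$ with
$\nu^\Pi=\nu$, define the \emph{cell}
\[
B(\Pi,\nu)=\bigl\{\sigma\in\cA^n:\ \|\delta_\sigma^{\Pi\vee\Pi'}-\nu\|_n
\leq\varepsilon\ \text{ for all }\Pi'\in\cT\bigr\}.
\]
Let $\sigma$ belong to this cell. Approximating $y\in\mathcal Y$ with
$y^{\Pi'}$, we see that $|y^\T(\sigma-m)|$ and $|y^\T(\sigma^2-D)|$ are at most
$\kappa(\varepsilon)n$. Consequently,
\begin{equation}\label{cell}
|(\sigma^2)^\T S\sigma^2-D^\T SD|+|\sigma^\T A\sigma-m^\T Am|
+n\,\bd(\mu^\sigma,\bar\nu)\leq\kappa(\varepsilon)n .
\end{equation}

\begin{proposition}\label{pr-upper}
Uniformly over the non-empty cells $B=B(\Pi,\nu)$ for which $\Pi$ has a bounded
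number of classes,
\[
\frac1n\EE\log\sum_{\sigma\in B}e^{H(\sigma)}\leq\sP(S,\nu)
+\frac1n\sum_i\Ent(\nu_i)+\kappa(\varepsilon)+Ck^{-1/4}+o(1).
\]
\end{proposition}

\begin{proof}
Let $1_B$ be the counting measure on $B$. We first show that, uniformly in
$x\in\cQ_k^n$,
\begin{equation}\label{init}
\Phi(0,Sx,0;1_B)\leq\sum_i\bigl(\psi(\nu_i,(Sx)_i)+\Ent(\nu_i)\bigr)
+\kappa(\varepsilon)n+o(n).
\end{equation}
Choose $\Pi'\in\cT$ for the $k$ values of the step function $Sx$. Replacing
$Sx$ with $q=(Sx)^{\Pi'}$ changes each side by at most $\varepsilon n$. Split
$B$ according to the value $\nu'$ of $\delta_\sigma^{\Pi\vee\Pi'}$. The number
of pieces is polynomial in $n$, so by Lemma~\ref{lm-basic}-iv), it is enough to
treat one piece $B'$. If the functions $f_i$ depend only on the class of $i$ in
$\Pi\vee\Pi'$, then
\[
\prod_i\nu'_i(\sigma_i)\exp\Bigl(f_i(\sigma_i)-\int f_i\,d\nu'_i
+\Ent(\nu'_i)\Bigr)=1\quad\text{for all }\sigma\in B'.
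\]
Bounding $1_{B'}$ by this product measure and optimizing over the $f_i$, we get
$\Phi(0,q,0;1_{B'})\leq\sum_i(\psi(\nu'_i,q_i)+\Ent(\nu'_i))$. As
$\|\nu'-\nu\|_n\leq\varepsilon$, Inequality~\eqref{init} follows
from~\eqref{psi-lip} and the continuity of the entropy.

Fix $p\in\cQ_k^n$, and consider the Lipschitz function on $[0,1]$
\[
\varphi(t)=\max\Bigl\{\Phi(t,Sx,\eta;1_B)+\frac12\int_0^1p^\T Sx-\pen(\eta)\ :\
x\in(1-t)\cQ_k^n,\ \eta\in I_k\Bigr\}.
\]
Let $t>0$, and let $(x,\eta)$ be a maximizer. As in the previous proof, $\eta$
is an interior point, so $\nabla_\eta^2\Phi\preceq2I$. By~\eqref{second}
and~\eqref{def-T}, $\var_\QQ T_l\leq3k^3\|v\|^2$, and Lemma~\ref{lm-overlap}
applies. For $0<s<t$, the point $(x+s(p+\bar p)/2,\eta)$ is admissible at time
$t-s$. Using~\eqref{partials} and the symmetry of $S$, we obtain for almost all
$t$ that
\[
-\varphi'(t)\geq\frac14\int_0^1\bar p^\T S\bar p
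+\frac14\int_0^1(p-\bar p)^\T S(p+\bar p)-Cnk^{-1/4}
=\frac14\int_0^1p^\T Sp-Cnk^{-1/4}.
\]
Integrating over $t$ and removing the perturbation, we get
\[
\Phi(1,0,0;1_B)\leq\max_{x\in\cQ_k^n}\Bigl\{\Phi(0,Sx,0;1_B)
+\frac14\int_0^1(2p^\T Sx-p^\T Sp)\Bigr\}+Cnk^{-1/4}.
\]
This extends to $p\in\cQ^n$ at a cost $Cn/k$. It remains to use~\eqref{init},
to minimize over $p$, and to apply~\eqref{plain} and~\eqref{cell}.
\end{proof}

We shall also use the following standard consequence of Gaussian concentration.
If each of $Z_1,\ldots,Z_J$ is a weighted sum of the $e^{H(\sigma)}$ with
deterministic non-negative weights, not all zero, then
\begin{equation}\label{union}
\EE\log\sum_{j\leq J}Z_j\leq\max_j\EE\log Z_j+\log J+C\sqrt{n\log J}.
\end{equation}

\subsection{Proof of Theorem~\ref{th-micro}}

The upper bound on $\sP-\cF/n$ is Proposition~\ref{pr-lower} with
$k=\lfloor K_n^{1/5}\rfloor$. When $K_n<32$, it holds because $\sP$ and $\cF/n$
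are bounded by $C$.

For the other inequality, keep $n$, $S$ and $\nu$ fixed, and let $\cA$ contain
the supports of the $\nu_i$. Replace each site with $M$ copies carrying the
same law. This gives a family $\nu^{[M]}$ on $N=nM$ sites, and we equip it with
the profile $S^{[M]}=S\otimes M^{-1}1_M1_M^\T$. This profile satisfies
Assumption~\ref{ass-S} with $K_nM$ in the role of $K_n$. The
expression~\eqref{def-P} for this system depends on $p$ and $x$ only through
their averages over the copies. Hence $\sP(S^{[M]},\nu^{[M]})=\sP(S,\nu)$.

Given permutations $\vartheta_1,\ldots,\vartheta_n$ of $[M]$, consider the
profile whose entry between the sites $(i,a)$ and $(j,b)$ is
$s_{ij}\boldsymbol 1_{\vartheta_i(a)=\vartheta_j(b)}$. It describes $M$
independent copies of the original system, and its average over the
permutations is $S^{[M]}$. By Theorem~\ref{th-conc} and additivity,
\begin{equation}\label{lift}
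\frac1n\cF(S,\nu)\leq\frac1N\cF(S^{[M]},\nu^{[M]}).
\end{equation}

Now let $M\to\infty$, with $A=0$. Let $\Pi$ be the partition into the $n$ sets
of copies, let $B=B(\Pi,\nu^{[M]})$, and write $\rho$ for the product measure
associated with $\nu^{[M]}$. By Hoeffding's inequality on the classes of
$\Pi\vee\Pi'$, each of the $e^{o(N)}$ conditions defining $B$ fails with a
$\rho$--probability exponentially small in $N$. Thus, $\rho(B^c)\to0$. In the
definition of $\cF$, take $f=-\log\rho-bN\boldsymbol 1_{B^c}$ with
$b=C_0+\log|\cA|$. We have
$\EE\log\sum_{\cA^N}e^H\leq bN$ and $\EE\log\sum_Be^H\geq0$, so \eqref{union}
gives
\[
\cF(S^{[M]},\nu^{[M]})\leq\EE\log\sum_{\sigma\in B}e^{H(\sigma)}
-M\sum_i\Ent(\nu_i)+o(N).
\]
By Proposition~\ref{pr-upper}, the upper limit of the right side
of~\eqref{lift} is at most $\sP(S,\nu)+\kappa(\varepsilon)+Ck^{-1/4}$. Letting
$\varepsilon\to0$ and $k\to\infty$ proves the theorem.

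Applying the theorem to $S^{[M]}$, we also obtain, for finitely supported
$\nu_i$,
\begin{equation}\label{P-lim}
\sP(S,\nu)=\lim_{M\to\infty}\frac1{nM}\cF(S^{[M]},\nu^{[M]}).
\end{equation}

\subsection{Proof of Theorem~\ref{th-main}}

\paragraph{Reductions.}
The first three derivatives of $nF_n$ with respect to a single $W_{ij}$ are
bounded by an absolute constant. The Efron-Stein inequality therefore gives
$\var F_n\leq C/n$. By Lindeberg's replacement argument, as in \cite{CH06},
making $X$ Gaussian changes $\EE F_n$ by at most
$Cn^{-1}\sum_{i<j}s_{ij}^{3/2}\leq CK_n^{-1/2}$. It remains to show that
$\EE F_n-\bF_n\to0$ when $X$ is Gaussian.

Let $\chi$ round $[-1,1]$ to a finite grid $\cA$, with an error at most
$\delta$, and replace each $\pi_i$ with its image $\hat\pi_i$ under $\chi$. The
deterministic part of the Hamiltonian and the covariance of $H$ change by at
most $C\delta n$. By Gaussian interpolation, $\EE F_n$ changes by at most
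$C\delta$. The same is true of $\bF_n$, by~\eqref{P-lip}. Indeed, applying
$\chi$ does not increase the relative entropy, and each
$\hat\nu_i\ll\hat\pi_i$ is the image of
$(d\hat\nu_i/d\hat\pi_i)\circ\chi\cdot\pi_i$, which has the same relative
entropy. We can thus assume that all the $\pi_i$ live on a fixed finite
alphabet $\cA$.

\paragraph{Lower bound.}
Given $\nu_i\ll\pi_i$, take
$f=\sigma^\T A\sigma/2+n\Theta(\mu^\sigma)+\sum_i\log(\pi_i/\nu_i)(\sigma_i)$ in
the definition of $\cF(S,\nu)$. This gives
$n\EE F_n\geq\cF(S,\nu)+\int f\,d\nu^\otimes$. Under $\nu^\otimes$, the mean of
$\sigma^\T A\sigma$ is $m^\T Am$, and the mean of $\bd(\mu^\sigma,\bar\nu)$ is
at most $n^{-1/2}$. Theorem~\ref{th-micro} then shows that
$\EE F_n\geq\bF_n-CK_n^{-1/20}-Cn^{-1/2}$.

\paragraph{Upper bound.}
Fix $k$ and $\varepsilon$. Let
$\ell_i(a)=\max(\log\pi_i(a),-1/\varepsilon)$, and let $\Pi_0$ be the partition
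of $[n]$ according to the value of
$(\lceil\ell_i(a)/\varepsilon\rceil)_{a\in\cA}$. Given $\sigma\in\cA^n$, start
from $\Pi=\Pi_0$. As long as $\sigma\notin B(\Pi,\delta_\sigma^\Pi)$, replace
$\Pi$ with $\Pi\vee\Pi'$, where $\Pi'\in\cT$ violates the condition defining
this cell. By Pythagoras' theorem, each step increases
$\|\delta_\sigma^\Pi\|_n^2\in[0,1]$ by more than $\varepsilon^2$. The procedure
thus stops after at most $\varepsilon^{-2}$ steps. The final partition has a
bounded number of classes, and it takes $e^{o(n)}$ values as $\sigma$ varies.
Given $\Pi$, the family $\nu=\delta_\sigma^\Pi$ takes polynomially many values.

Hence $\cA^n$ is covered by $e^{o(n)}$ sets of the form
$\{\sigma\in B(\Pi,\nu):\delta_\sigma^\Pi=\nu\}$, where $\Pi$ refines $\Pi_0$.
On such a set,
$\sum_i\log\pi_i(\sigma_i)\leq\sum_i\int\ell_i\,d\nu_i+\varepsilon n$.
Combining~\eqref{cell}, \eqref{union} and Proposition~\ref{pr-upper}, we obtain
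\[
\EE F_n\leq\max_{\nu\in\cP(\cA)^n}\Bigl\{\sP(S,\nu)+\frac{m^\T Am}{2n}
+\Theta(\bar\nu)+\frac1n\sum_i\Bigl(\Ent(\nu_i)+\int\ell_i\,d\nu_i\Bigr)\Bigr\}
+\kappa(\varepsilon)+Ck^{-1/4}+o(1).
\]
To remove the truncation in $\ell_i$, move the mass that $\nu_i$ puts on
$\{a:\log\pi_i(a)<-1/\varepsilon\}$ to a letter whose $\pi_i$--mass is at least
$1/|\cA|$. Let $t$ be the average over $i$ of the displaced mass. The term
involving the $\ell_i$ increases by at least $t(1/\varepsilon-\log|\cA|)$. The
other terms decrease by at most $C_\cA\sqrt t$, with $C_\cA$ depending only on
$(C_0,\cA)$. Whatever the value of $t$, the net loss is at most
$\kappa(\varepsilon)$. After this move,
$\Ent(\nu_i)+\int\ell_i\,d\nu_i=-\KL(\nu_i|\pi_i)$. Therefore,
\[
\limsup_n(\EE F_n-\bF_n)\leq\kappa(\varepsilon)+Ck^{-1/4}.
\]
Letting $\varepsilon\to0$ and $k\to\infty$ proves Theorem~\ref{th-main}.

\paragraph{Proof of Corollary~\ref{cor-block}.}
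By the rounding argument, we can assume that the $\pi_a$ are finitely
supported. Giving $S$ the diagonal entries $\Delta_{aa}/n$ changes $\bF_n$ by
$O(1/n)$. The expression~\eqref{def-P} then depends on $p$, $x$ and $D$ only
through their averages over the groups. For a step path $q$ and $\nu\ll\pi$,
\[
\psi(\nu,q)-\KL(\nu|\pi)=\inf_f\Bigl\{\Phi(q;e^f\pi)-\int f\,d\nu\Bigr\},
\]
where $\Phi$ refers to the one-spin system. This is a concave function of
$\nu$, and the concavity extends to all paths by continuity. So we can replace
the $\nu_i$ with their averages over the groups. What remains is the expression
in the statement, with the finite $n$ proportions instead of the $\lambda_a$.
It is continuous in these proportions by~\eqref{psi-lip}, since the relative
entropies are bounded.

\section{Proof of Theorem~\ref{th-lv}}
\label{sec-prflv}

For $\beta\geq2$, let $\cA_\beta$ be the regular grid of $[0,1]$ with
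$\lceil\beta^2\rceil+1$ points. Write
$e(\beta,\nu)=\beta^{-1}\sP(\beta^2S,\nu)$. By~\eqref{P-lip}, rounding the
$\nu_i$ to $\cA_\beta$ changes $e(\beta',\nu)$ by at most $C/\beta$ when
$\beta'\leq2\beta$.

\paragraph{Proof of i).}
Let the $\nu_i$ live on a finite set $\cA$, and let $H$ be Gaussian. With the
sum running over the support of $\nu^\otimes$,
\begin{align*}
\frac1\beta\cF(\beta^2S,\nu)
&=\inf_f\Bigl\{\frac1\beta\EE\log\int e^{\beta(H+f)}d\nu^\otimes
-\int f\,d\nu^\otimes\Bigr\}\\
&=\inf_f\Bigl\{\frac1\beta\EE\log\sum_\sigma e^{\beta(H+f)(\sigma)}
-\int f\,d\nu^\otimes\Bigr\}-\frac{\Ent(\nu^\otimes)}\beta .
\end{align*}
The first infimum is non-decreasing in $\beta$, and the second is
non-increasing. Applying this to $S^{[M]}$ and using~\eqref{P-lim}, we get
\[
0\leq e(\beta',\nu)-e(\beta,\nu)\leq\beta^{-1}\log|\cA|
\quad\text{for }\beta'\geq\beta .
\]
By continuity, $e(\cdot,\nu)$ is non-decreasing for every $\nu$. By rounding to
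$\cA_\beta$, we also have $e(2\beta,\nu)-e(\beta,\nu)\leq C\beta^{-1}\log\beta$.
Summing this bound over $\beta,2\beta,4\beta,\ldots$ proves i).

\paragraph{Proof of ii).}
Put $\cV_\Theta(u)=\cV(u)+n\Theta(\mu^u)$, and fix $\beta\geq2$. Given
$u\in[0,1]^n$, round its coordinates independently and without bias to
neighbouring points of $\cA_\beta$. As $\Sigma$ has a zero diagonal, the mean
of the quadratic term is unchanged, and the other terms move by at most
$Cn\beta^{-2}$. Hence, for every realization of $\Sigma$,
\[
\Bigl|\frac1n\max_{[0,1]^n}\cV_\Theta
-\frac1{\beta n}\log\sum_{u\in\cA_\beta^n}e^{\beta\cV_\Theta(u)}\Bigr|
\leq C\beta^{-1}\log\beta .
\]
Apply Theorem~\ref{th-main} to $\beta^2S$, $\beta A$, $\beta\Theta$, and to the
probability measures $\pi_i\propto e^{\beta h_i}$ on $\cA_\beta$. It shows that
the second term on the left differs by $o_{\cP}(1)$ from
\[
\sup_{\nu\in\cP(\cA_\beta)^n}\Bigl\{e(\beta,\nu)+\frac{m^\T Am}{2n}
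+\Theta(\bar\nu)+\frac1n\sum_i\Bigl(\int h_i\,d\nu_i
+\frac{\Ent(\nu_i)}\beta\Bigr)\Bigr\}.
\]
We now drop the entropies, extend the supremum to $\cP([0,1])^n$, and replace
$e(\beta,\nu)$ with $\sE(S,\nu)$. Each of these operations costs at most
$C\beta^{-1}\log\beta$, uniformly in $n$. Letting $n\to\infty$ and then
$\beta\to\infty$ proves ii).

\paragraph{Proof of iii).}
Take $\Theta=\min(\varepsilon,\bd(\cdot,\mathcal M_\varepsilon))$. By the
definition of $\mathcal M_\varepsilon$, we have
$\sup_\nu\{\sJ(\nu)+\Theta(\bar\nu)\}=\sup\sJ$. Every dominant equilibrium
satisfies
\[
\Theta(\mu^{u_\star})\leq\frac1n\max\cV_\Theta-\frac1n\max\cV ,
\]
and the right side converges to zero in probability by ii). This completes the
proof of Theorem~\ref{th-lv}.

\end{document}
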